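# The Effective Horizon of Back-propagation through Nonconvex Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based bilevel optimization differentiates through $T$ steps of a lower-level solver. When the lower-level problem is nonconvex, the standard bounds on this derivative, and on the error of truncating it, are exponential in $T$. We prove that for gradient descent on an analytic objective, the derivative averaged along any unit segment of hyperparameters is at most $C^H$. Here $C$ does not depend on the dimension, and $H$ is an *effective horizon* that charges only $O(\log^2T)$ for a stretch in which the iterates barely move, however long or unstable it is. The average is therefore polynomial in $T$ when the critical points are nondegenerate. It is $\exp(\widetilde O(\sqrt{T\ell}))$ when the iterates travel a distance $\ell$, and we show that this exponent is optimal. As consequences, we obtain a guarantee for truncated back-propagation after a nonconvex transient, and an unbiased hypergradient estimator whose variance is polynomial in $T$ on nondegenerate problems.

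## 1 INTRODUCTION

Many algorithms for hyperparameter optimization and meta learning solve a problem of the form

$$\min_\lambda F(\lambda):=\mathbb E_S\big[f_S(w_T(\lambda),\lambda)\big],\qquad w_{t+1}=w_t-\gamma\nabla_wg_S(w_t,\lambda).\tag{1}$$

Here $\lambda$ is the hyperparameter, $w$ is the parameter, $S$ is a random context, and $f_S$ and $g_S$ are the upper- and lower-level objectives. The hypergradient is obtained by differentiating through the $T$ steps [2, 3].

Shaban, Cheng, Hatch and Boots [1] studied what happens if only the last $K$ steps are differentiated. If $g$ is $\alpha$-strongly convex, the error decays as $(1-\gamma\alpha)^K$. If $g$ is strongly convex only near the last iterates, their bound has an extra factor $2^{T-K+1}$, and it is informative only when $K$ is a large fraction of $T$. Similar factors limit stability bounds for nonconvex training [4]. Exponential growth does occur, because a trajectory can wait beside a saddle point while perturbations multiply at every step. Exploding hypergradients are also observed in practice [5, 6], and they are a main reason for replacing back-propagation with evolution strategies [7].

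Less is known about how large the derivative is on average. Gradient descent avoids strict saddles from almost every initialization [8], and the limiting bilevel problem has been studied under Morse-type conditions [9, 10]. These results do not control the first moment, which can be dominated by trajectories near basin boundaries. The closest result is Yomdin's theorem [11]. It implies that a fixed smooth map of a compact manifold with zero entropy stretches curves by at most $e^{o(T)}$, but it gives neither a rate nor uniformity in the map. Finite-volume theorems for gradient flows [12] assume transversality.

In this paper, we replace $T$ in the exponent by an effective horizon $H$, which can be bounded from the forward pass. Our main theorem needs no convexity, transversality or spectral gap, and it is uniform in both dimensions. Table 1 lists its consequences. We also prove a matching lower bound, and apply the theorem to truncated back-propagation and to unbiased estimation.

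The proof builds on two classical ideas. Covering a curve by charts that are subdivided as they grow is due to Yomdin [11, 13]; see also [14]. Describing a passage near a saddle by a two-point boundary value problem is due to Shilnikov [15]. The new step is to move the boundary conditions through the spectrum of the Jacobian, squaring the cutoff each time. This crosses $n$ steps with only $O(\log n)$ rounds of subdivision.

**Table 1.** The mean derivative of $w_T$ along a unit segment is at most $C^H$. The worst-case bound corresponds to $H=T$. See Proposition 1 for the precise conditions.

| Lower-level problem | Order of $H$ | Remark |
|---|---|---|
| Bounded decrease of $g$ | $T^{3/4}\log^2T$ | optimal up to logarithms |
| Path length $\ell\in[1,\sqrt T]$ | $\sqrt{T\ell}\,\log^2T$ | optimal up to logarithms |
| Any fixed analytic $g$, bounded iterates | $\sqrt T\log^2T$ | degeneracy allowed |
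| Łojasiewicz exponent $2/3$ | $\log^3T$ | quasi-polynomial growth |
| Nondegenerate critical points | $\log T$ | polynomial growth |

### 1.1 Applications

**Hyperparameter Optimization.** Networks with tanh, softplus or GELU activations have analytic squared and cross-entropy losses. These remain analytic in per-example weights and regularization coefficients. The third row of Table 1 thus covers full-batch training of such networks whenever the iterates stay bounded.

**Meta Learning.** When $\lambda$ is a learned initialization [16], the hypergradient passes through the whole trajectory. Our results then bound the mean sensitivity of gradient descent to its starting point. The last row applies to every analytic loss with nondegenerate critical points and bounded iterates.

## 2 BILEVEL OPTIMIZATION

### 2.1 Setup

Let $\lambda\in\Lambda\subseteq\mathbb R^N$, $w\in\mathbb R^M$ and $T\ge2$. We fix a context and omit it from the notation. Write

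$$w_0=\Xi_0(\lambda),\qquad w_{t+1}=\Xi(w_t,\lambda):=w_t-\gamma\nabla_wg(w_t,\lambda).$$

Vector norms are Euclidean, matrix norms are operator norms, and $\|(w,\lambda)\|=\max\{\|w\|,\|\lambda\|\}$. The symbol $\log$ denotes the base-2 logarithm.

**Assumption 1.** There is $L\ge3$ such that, for all $\lambda\in\Lambda$ and $t\le T$, the maps $\Xi_0$ and $\Xi$ extend holomorphically to the complex unit balls around $\lambda$ and $(w_t(\lambda),\lambda)$, respectively. On these balls they differ from their central values by at most $L$.

After a change of units, this holds for any real-analytic problem whose iterates and hyperparameters stay in a compact set. It is in force throughout. Unless stated otherwise, $C$ denotes a constant that depends only on $L$ and may change from line to line.

A *unit curve* is a map $\theta\mapsto\lambda(\theta)$ from $[0,1]$ to $\Lambda$ that extends holomorphically, with $\|\lambda'\|\le1$, to the complex points within distance 1 of $[0,1]$. Segments of length at most one are examples. We write $w_t(\theta)$ for $w_t(\lambda(\theta))$.

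### 2.2 Computing the hypergradient

Following [1], let $A_{t+1}=\nabla_w\Xi(w_t,\lambda)$ and $Z_t=\nabla_\lambda w_t\in\mathbb R^{N\times M}$. The matrices $A_t$ are symmetric. The hypergradient is $\mathrm d_\lambda f=\nabla_\lambda f+Z_T\nabla_wf$. Back-propagating through only the last $K$ steps gives an estimate $h_{T-K}$ with

$$\mathrm d_\lambda f-h_{T-K}=Z_{T-K}\,u_K,\qquad u_K:=A_{T-K+1}\cdots A_T\nabla_wf.\tag{2}$$

The truncated pass computes $u_K$, so the only unknown in its error is $Z_{T-K}$. The chain rule gives $\|Z_t\|\le L^{t+1}$.

## 3 THE EFFECTIVE HORIZON

Fix $\eta=10^{-7}/L$. We have not optimized constants.

**Definition 1.** The stretch of $n$ steps starting at time $t$ is *quiet* if $\|w_s-w_t\|\le\eta/n$ for $t\le s\le t+n$. Its *band number* $J$ is the number of integers $j\ge0$ for which $A_{t+1}$ has an eigenvalue with modulus in $(e^{2^j/n},e^{2^{j+1}/n}]$.

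Partition the $T$ steps into single steps, which cost 1 each, and quiet stretches, which cost $(1+J)\log T$ each. The *effective horizon* $H(\lambda)$ is the least total cost of such a partition.

Clearly $1\le H\le T$. The band number is at most the number of unstable eigenvalues. Since $\|A_t\|\le L$, it is also at most $C\log T$. An upper bound on $H$ can therefore be computed from the step lengths alone.

### 3.1 General properties

A quiet stretch may amplify an individual perturbation by $2^n$. Our main result says that it cannot do so on average.

**Theorem 1.** For every unit curve and every $\bar H\ge1$,

$$\int_0^1\max_{t\le T}\|w_t'(\theta)\|\;\mathbf 1\{H(\lambda(\theta))\le\bar H\}\,d\theta\le C^{\bar H}.$$

The proof is in Appendix A. The intuition is that a curve confined to a small region can become long only by folding many times. During a quiet stretch the dynamics are almost linear, so they can only magnify oscillations that are already present. An analytic function has only polynomially many oscillations of size $2^{-n}$. The difficulty is that nonlinear errors in weakly unstable directions feed the strongly unstable ones. We handle this by treating the bands one at a time, from weakest to strongest.

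Next we bound $H$. Let $\ell=\sum_{t<T}\|w_{t+1}-w_t\|$ be the path length.

**Proposition 1.**

(a) For every step size, $H\le C(1+\sqrt{T\ell})\log^2T$.

In the remaining parts, suppose that $g$ is $\beta$-smooth in $w$ on a convex set containing the iterates, that $\gamma\le1/\beta$, and that $g(w_0,\lambda)-g(w_T,\lambda)\le\Delta$.

(b) We have $\ell\le\sqrt{2\gamma\Delta T}$, so $H=O(T^{3/4}\log^2T)$.

(c) Suppose $g$ is analytic near $\mathcal W\times\Lambda$, where $\mathcal W$ and $\Lambda$ are closed balls and $\mathcal W$ contains the iterates. Then $\ell$ is bounded uniformly in $\lambda$ and $T$, so $H=O(\sqrt T\log^2T)$.

(d) Suppose $\|\nabla_wg\|\ge c\,\operatorname{dist}(g,V_\lambda)^\vartheta$ at the iterates, where $\vartheta\in[2/3,1)$ and $V_\lambda\subset\mathbb R$ has at most $m$ elements. Then $H=O(T^{(3\vartheta-2)/(4\vartheta-2)}\log^3T)$.

(e) Suppose $\|\nabla_w^2g\,\nabla_wg\|\ge\alpha\|\nabla_wg\|$ at every iterate where $\|\nabla_wg\|\le\zeta$. Then $H=O(\min\{M,\log T\}\log T)$. If $\nabla_w^2g$ has no eigenvalue in $(-\alpha,\alpha)$ at those iterates, then $H=O(\log T)$.

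The implied constants in (b), (d) and (e) depend only on $L,\gamma,\Delta$ and the positive constants named in that part.

The condition in (d) is a Łojasiewicz inequality. The fold bifurcation $w^3/3+\lambda w$ satisfies it uniformly with $\vartheta=2/3$. The first condition in (e) allows manifolds of critical points, and holds on compact sets for any Morse–Bott function.

The exponents in (a) and (b) cannot be improved.

**Theorem 2.** There are absolute constants $L,c>0$ such that the following holds for all large $T$ and all $\ell\in[1,\sqrt T]$. Some problem with $\Lambda=[0,1]$ satisfies Assumption 1 and the conditions of Proposition 1(b) with $\gamma=\beta=\Delta=1$, has path length at most $\ell$ for every $\lambda$, and has

$$\int_0^1\|w_T'(\lambda)\|\,d\lambda\ge\exp\big(c\sqrt{T\ell/\log T}\big).$$

Thus the logarithm of the largest possible mean sensitivity is $\widetilde\Theta(\sqrt{T\ell})$, the geometric mean of elapsed time and distance traveled.

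### 3.2 Convergence

Now let $\Lambda=\mathbb R^N$, and perturb the hyperparameter to $\lambda=\lambda_0+\delta\xi$, with $\xi\sim\mathcal N(0,I)$ and $0<\delta\le1$.

**Corollary 1.** With probability at least $1-p$, simultaneously for all $K\le T$,

$$\|h_{T-K}-\mathrm d_\lambda f\|\le C^{H(\lambda)}\,\frac{\delta^{-1}+\sqrt N}{p}\,\|u_K\|.$$

Under the local strong convexity assumption of [1, Proposition 1], we have $\|u_K\|\le(1-\gamma\alpha)^K\|\nabla_wf\|$. The error is then at most $\epsilon\|\nabla_wf\|$ once

$$K\ge\frac{C}{\gamma\alpha}\Big(H+\log\frac{N}{\delta p\epsilon}\Big).$$

This depth is sublinear in $T$ in every row of Table 1, and logarithmic in the last. The perturbation can be very small, since $\delta$ enters only through its logarithm.

Convergence of a stochastic gradient method depends on the mean of the estimate, and here the exceptional event matters. Let $F_\delta(\lambda_0)=\mathbb E\,F(\lambda_0+\delta\xi)$. This is objective (1) with $\xi$ included in the context.

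**Proposition 2.** Let $g=\cos(w+\lambda)$, $f=w$, $w_0=0$, $\gamma=1/2$, $\lambda_0=0$ and $\delta=1$. There is a constant $n_0$ such that, whenever $1\le K\le T-n_0$,

$$F_\delta'(0)\ge1\qquad\text{and}\qquad\mathbb E\,h_{T-K}\le-1/8.$$

Omitting a bounded number of initial steps thus reverses the expected gradient. Full back-propagation is unbiased, but its variance can be exponential in $T$ (Section 4). The charts constructed for Theorem 1 let us avoid both problems, using the following estimator.

1. Draw $S$ and independent $\xi,\xi'\sim\mathcal N(0,I)$. Put $m=1+2\delta(\|\xi\|^2+\|\xi'\|^2)^{1/2}$ and
$$\lambda(\theta)=\lambda_0+\delta\big(\xi\cos(\theta/m)+\xi'\sin(\theta/m)\big).\tag{3}$$
2. Bisect $[0,1]$ repeatedly until every piece passes the test in Appendix F. The test uses only forward runs. Call the pieces $I_1,\dots,I_Q$.
3. Draw $i$ uniformly from $\{1,\dots,Q\}$ and $\theta$ uniformly from $I_i$. Return $\hat h=Q|I_i|\,\mathrm d_\lambda f$, evaluated at $\lambda(\theta)$.

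This is a form of conditional Monte Carlo [17] along the Gaussian rotation of Maurey and Pisier [18]. We assume exact arithmetic, and that $\Xi_0$ and $\Xi$ can be evaluated at complex arguments.

**Theorem 3.** Suppose that, uniformly in $S$ and $\lambda$, Assumption 1 holds, $H\le\bar H$, and $\|\nabla_wf\|,\|\nabla_\lambda f\|\le G$. Then $\hat h$ uses at most $T^5C^{\bar H}$ forward runs and one backward pass, and

$$\mathbb E\,\hat h=\nabla F_\delta(\lambda_0),\qquad\mathbb E\|\hat h\|^2\le\mathcal V:=G^2T^4C^{\bar H}(\delta^{-2}+N).$$

For nondegenerate problems, both the cost and $\mathcal V$ are polynomial in $T$. If also $0\le f\le1$, then $F_\delta$ is $\delta^{-2}$-smooth. The usual descent argument [19] then shows that $R$ stochastic gradient steps, with a suitable constant step size, bring the average of $\mathbb E\|\nabla F_\delta\|^2$ to at most $\delta^{-1}\sqrt{2\mathcal V/R}$. There is no bias term.

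### 3.3 Relationship with implicit differentiation and evolution strategies

Implicit differentiation describes how a local minimum moves with $\lambda$, but not how trajectories switch between minima. In Proposition 2 it returns $-1$ at every minimum, and so it also has the wrong sign. Suh et al. [20] discuss the corresponding failure of sampled gradients in stiff simulators.

Evolution strategies do capture the switching. For bounded $f$, their second moment is of order $N/\delta^2$ in the worst case. Existing hybrids combine first-order estimates with zeroth-order ones [5, 20, 21]. For perturbations of bounded norm, meaning $\delta\le N^{-1/2}$, Theorem 3 gives $\mathrm{poly}(T)/\delta^2$ on nondegenerate problems, with no factor of $N$. The factor $\delta^{-2}$ is unavoidable, because $\|\nabla F_\delta\|$ can be of order $1/\delta$ at a basin boundary.

## 4 TOY PROBLEM

One scalar problem shows the limits of Theorem 1. Take $g=\cos w$ and $\gamma=1/2$, so that the update is $\Psi(w)=w+\frac12\sin w$. The critical points are nondegenerate, and $H=O(\log T)$. For $w\ge0$ we have $\frac32w(1-w^2/18)\le\Psi(w)\le\frac32w$. Hence $\Psi^T((2/3)^T)\ge0.9$.

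**Higher moments explode.** Let $w_0=\lambda$. Hölder's inequality on $[0,(2/3)^T]$ gives $\int_0^1|w_T'|^q\ge0.9^q(3/2)^{(q-1)T}$ for every $q>1$.

**Polynomial growth occurs.** Let $w_0=(2/3)^T\sin(T\lambda/3)$. Assumption 1 holds uniformly in $T$, and $w_T$ moves between $-0.9$ and $0.9$ a number of times proportional to $T$.

**Finite smoothness is not enough.** Let $w_0=(2/3)^T\sin((3/2)^{T/r}\lambda)$. Its first $r$ derivatives are bounded by one, yet $\int_0^1|w_T'|=\Omega((3/2)^{T/r})$.

## 5 CONCLUSION

For gradient descent on analytic objectives, the mean size of the hypergradient is controlled by an effective horizon, in which waiting near a saddle costs very little. This gives the optimal worst-case exponent up to logarithms, polynomial growth for nondegenerate problems, and guarantees for truncated and unbiased hypergradients.

The results concern full-batch gradient descent, and the polynomial degrees are large. We do not claim that the estimator is practical in its present form. The examples in Theorem 2 depend on $T$, and we leave open whether every fixed analytic objective has polynomial growth.

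# Appendix

## A Proof of Theorem 1

Let $x$ be the center of a ball in Assumption 1. The Schwarz lemma gives $\|\Xi(x')-\Xi(x)\|\le L\|x'-x\|$ on that ball, and likewise for $\Xi_0$. By Cauchy's estimates, the derivative of $\Xi$ is $8L$-Lipschitz within distance $1/4$ of $x$.

All discs below lie in the $\theta$-plane and have real centers. The *core* of a disc with center $\theta_c$ and radius $R$ is the real interval $[\theta_c-R/4,\theta_c+R/4]$. A family of discs *covers* a set $E\subset\mathbb R$ if their centers lie in $E$ and the union of their cores contains $E$.

### A.1 Three lemmas

**Lemma A.1.** Let $E$ lie in the core of a disc $D$ of radius $R$, and let $0<\kappa\le1/4$. Then $E$ is covered by at most $3/\kappa$ subdiscs of radius $\kappa R$. If $\phi$ is holomorphic with $\|\phi\|\le B$ on $D$, then on each subdisc $\phi$ is within $2\kappa B$ of its central value.

*Proof.* Take as centers a maximal subset of $E$ with mutual distances greater than $\kappa R/4$. There are at most $2/\kappa+1$ of them. The subdiscs lie in the concentric disc of radius $R/2$, where $\|\phi'\|\le2B/R$. ∎

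The next lemma is in the spirit of Yomdin's analytic charts [13]. Its cost is only polylogarithmic in $B$.

**Lemma A.2.** Let $\phi:D\to\mathbb C^M$ be holomorphic with $\|\phi\|\le B$, where $B\ge2$. Let $E$ lie in the core of $D$, with $\|\phi\|\le1$ on $E$. Then $E$ is covered by $O(\log^4B)$ subdiscs on which $\|\phi\|\le12$. The implied constant is absolute.

*Proof.* We may take $D$ to be the unit disc. Let $p$ be the Taylor polynomial of $\phi$ of degree $d=\lceil\log B\rceil$. Then $\|\phi-p\|\le1$ on $|z|\le1/2$.

The polynomial $q(z)=1+\sum_ip_i(z)\overline{p_i(\bar z)}$ has degree at most $2d$ and equals $1+\|p\|^2$ on $\mathbb R$. For $\theta$ in the core, let $\rho(\theta)$ be the smaller of $1/4$ and the distance from $\theta$ to the roots of $q$. We have $|q|\le17B^2$ on $|z|\le3/4$, so $|q'|\le68B^2$ on $|z|\le1/2$. Since $q(\theta)\ge1$, it follows that $\rho(\theta)\ge1/(68B^2)$.

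Fix $\theta\in E$, so that $q(\theta)\le5$. For real $x$ with $|x-\theta|\le\rho/(2d)$, factoring $q$ gives $q(x)\le(1+\frac1{2d})^{2d}q(\theta)\le5e$. Hence $\|p\|\le4$ on this interval.

Bernstein's inequality states that a polynomial of degree $d$ bounded by 1 on $[-1,1]$ is bounded by $r^d$ inside the ellipse with foci $\pm1$ and semi-minor axis $(r-r^{-1})/2$. It extends to vector polynomials by applying linear functionals. Taking $r=1+1/d$ gives $\|p\|\le4e$, and so $\|\phi\|\le12$, on the disc of radius $\rho(\theta)/(4d^2)$ around $\theta$.

For each $k\ge2$, the points of $E$ with $\rho\in(2^{-k-1},2^{-k}]$ lie in at most $2d$ intervals of length $2^{1-k}$. They are therefore covered by $O(d^3)$ such discs. Only $O(d)$ values of $k$ occur. ∎

Let $A$ be real symmetric and let $a\ge1$. Let $P_a$ be the spectral projection onto the eigenvalues of modulus at most $a$, and put $Q_a=I-P_a$. For a sequence $z=(z_0,\dots,z_n)$ in $\mathbb C^M$, define

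$$\|z\|_a=\max_sa^{n-s}\|z_s\|\;\ge\;\max_s\|z_s\|=:\|z\|_\infty.$$

**Lemma A.3.** If $\|z_{s+1}-Az_s\|\le\|z_s\|/(2n)+e_s$ for all $s<n$, then

$$\|z\|_a\le2\Big(a^n\|P_az_0\|+\|Q_az_n\|+\sum_{s<n}a^{n-s}e_s\Big).\tag{4}$$

If the maps $\mathcal N_s$ are $1/(2n)$-Lipschitz, then $z_{s+1}=Az_s+\mathcal N_s(z_s)$ has exactly one solution with prescribed $P_az_0$ and $Q_az_n$.

*Proof.* With $y_k=z_{k+1}-Az_k$, we have

$$z_s=A^sP_az_0+\sum_{k<s}A^{s-1-k}P_ay_k+A^{s-n}Q_az_n-\sum_{s\le k<n}A^{s-1-k}Q_ay_k,$$

where negative powers act on the range of $Q_a$. Now $\|A^jP_a\|\le a^j$ for $j\ge0$, and $\|A^jQ_a\|\le a^j$ for $j\le0$. Therefore

$$\|z\|_a\le a^n\|P_az_0\|+\|Q_az_n\|+\sum_ka^{n-k}\|y_k\|.$$

Absorbing $\frac12\|z\|_a$ into the left side proves (4). With $y_k=\mathcal N_k(z_k)$ and fixed boundary data, the first formula defines a contraction with factor $1/2$ in $\|\cdot\|_a$. Its fixed points are exactly the solutions. ∎

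### A.2 Crossing a quiet stretch

Put $\sigma=\eta/(8LT^2)$. A *$t$-chart* is a disc of radius at most $\sigma$, centered in $[0,1]$, on which $w_0,\dots,w_t$ are holomorphic and each is within $\sigma$ of its central value.

**Lemma A.4.** Let $D$ be a $t$-chart with center $\theta_c$, and let $E\ni\theta_c$ be a subset of its core. Suppose that for every $\theta\in E$, the $n$ steps starting at $t$ are quiet with band number at most $J$. Then $E$ is covered by at most $(CT)^{4(1+J)}$ discs that are $(t+n)$-charts.

*Proof.* Put $\epsilon=\eta/n\ge\sigma$, $\bar w_s=w_{t+s}(\theta_c)$, $\bar\lambda=\lambda(\theta_c)$ and $A=\nabla_w\Xi(\bar w_0,\bar\lambda)$. The deviations $z_s=w_{t+s}(\theta)-\bar w_s$ satisfy

$$z_{s+1}=Az_s+\mathcal N_s(z_s,\theta),\qquad\mathcal N_s(z,\theta)=\Xi(\bar w_s+z,\lambda(\theta))-\Xi(\bar w_s,\bar\lambda)-Az.\tag{5}$$

For $\theta\in D$ and $\|z\|\le500\epsilon$, we have

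$$\|\mathcal N_s(0,\theta)\|\le L\sigma,\qquad\|\partial_z\mathcal N_s\|\le8L\cdot501\epsilon\le\frac1{2n}.$$

Within this ball, the first-order Taylor remainder of $\mathcal N_s$ for an increment $y$ is at most $4L\|y\|^2$. Outside the ball, redefine $\mathcal N_s$ by first projecting $z$ onto the ball. It is then globally $1/(2n)$-Lipschitz.

**Step 1: Auxiliary trajectories.** Let $v(\theta)=w_t(\theta)-\bar w_0$, so $\|v\|\le\sigma$ on $D$. For $a\ge1$, let $X^a(\theta)$ be the solution of (5) with

$$P_aX^a_0=P_av(\theta),\qquad Q_aX^a_n=0.$$

By uniqueness and the implicit function theorem applied to the contraction, $X^a$ is holomorphic wherever $\|X^a\|_\infty<500\epsilon$.

For $\theta\in E$, quietness shows that the true deviations satisfy $\|z\|_\infty\le2\epsilon+\sigma\le3\epsilon$. Applying (4) to $X^a-z$ gives $\|X^a-z\|_a\le6\epsilon$. Hence

$$\|X^a(\theta)\|_\infty\le9\epsilon\qquad\text{for all }\theta\in E\text{ and all }a\ge1.\tag{6}$$

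Call a subdisc of $D$ *$a$-good* if $\|X^a\|_\infty\le10\epsilon$ throughout it. For $a=e^{1/n}$, inequality (4) gives $\|X^a\|_\infty\le2e(1+nL)\sigma\le\epsilon$. So $D$ itself is $e^{1/n}$-good.

**Step 2: Squaring the cutoff.** Let $D'$ be $a$-good and put $b=a^2$. If $A$ has no eigenvalue with modulus in $(a,b]$, then $X^b=X^a$ and $D'$ is $b$-good. Otherwise $b\le L^2$. In this case we show that the part of $E$ in the core of $D'$ is covered by at most $CT^4$ discs that are $b$-good.

Let $U=X^b-X^a$. Let $Y$ solve the linearized problem with the same boundary data as $U$:

$$Y_{s+1}=AY_s+\partial_z\mathcal N_s(X^a_s,\theta)Y_s,\qquad P_bY_0=P_b(v-X^a_0),\qquad Q_bY_n=0.$$

The solution $Y$ is holomorphic on all of $D'$, and (4) gives $\|Y_n\|\le22\epsilon L^{2n}$ there. Moreover $P_aY_0=P_aU_0=0$. Applying (4) with the *smaller* cutoff $a$ therefore gives

$$\|Y_s\|\le2a^{s-n}\|Y_n\|,\qquad\|U_s\|\le2a^{s-n}\|U_n\|.\tag{7}$$

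The squares of these bounds decay as $b^{s-n}$, which is exactly what (4) requires at cutoff $b$. We use this twice for $U-Y$, whose boundary data at cutoff $b$ vanish.

First let $\theta\in E\cap D'$. By (6), both $X^a$ and $X^b$ stay in the ball, and $\|U_n\|\le18\epsilon$. Expanding $\mathcal N_s(X_s^b)$ around $X_s^a$ shows that $U-Y$ satisfies the hypothesis of (4) with $e_s=4L\|U_s\|^2$. By (7),

$$\|U-Y\|_b\le32Ln\|U_n\|^2\le\epsilon.$$

Thus $\|Y_n\|\le19\epsilon$ on $E\cap D'$. Apply Lemma A.2 to $Y_n/(19\epsilon)$ with $B=2L^{2n}$. It gives at most $CT^4$ discs on which $\|Y_n\|\le228\epsilon$.

Now let $\theta$ be any complex point of one of these discs. By (7), $\|X^a+Y\|_\infty\le466\epsilon$. Compare $\mathcal N_s(X^b_s)$ with $\mathcal N_s(X^a_s+Y_s)$ using the Lipschitz bound, and expand the latter around $X^a_s$. This shows that $U-Y$ satisfies the hypothesis of (4) with $e_s=4L\|Y_s\|^2$. Hence

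$$\|U-Y\|_b\le32Ln\|Y_n\|^2\le32\cdot228^2L\eta\,\epsilon\le\epsilon.$$

So $\|X^b\|_\infty\le467\epsilon$ on these discs, and $X^b$ is holomorphic there. Lemma A.1 with $\kappa=10^{-3}$, together with (6), refines them into $b$-good discs.

**Step 3: Conclusion.** Start from $a=e^{1/n}$ and square until $P_a=I$. At most $J$ squarings require subdivision, so we obtain at most $(CT^4)^J$ discs. On each, $X^a$ starts at $v(\theta)$ and stays in the ball. It is therefore the true sequence of deviations, and it is bounded by $10\epsilon$. The earlier iterates are within $\sigma\le10\epsilon$ of constants. Lemma A.1 with $\kappa=\sigma/(20\epsilon)$ now produces $(t+n)$-charts, at a further factor of at most $480LT^2$. ∎

### A.3 Counting the charts

**Lemma A.5.** The set $\{\theta\in[0,1]:H(\lambda(\theta))\le\bar H\}$ is covered by at most $T^2C^{\bar H}$ discs that are $T$-charts.

*Proof.* The *type* of a partition is the word that records, in order, each single step and the pair $(n,J)$ of each quiet stretch. Summing $8^{-\text{cost}}$ over all letters gives at most

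$$\frac18+T\sum_{J\ge0}T^{-3(1+J)}<\frac12.$$

The sum over all nonempty words is therefore at most 1, so there are at most $8^{\bar H}$ types of cost at most $\bar H$.

Fix such a type, and let $E$ be the set of $\theta$ that admit it. Every disc of radius $\sigma/L$ centered in $E$ is a 0-chart, so $CT^2$ of them cover $E$. We now follow the letters of the type.

On a $t$-chart, $w_{t+1}$ is holomorphic and within $L\sigma$ of its central value. By Lemma A.1 with $\kappa=1/(4L)$, a single step multiplies the number of charts by at most $12L$. By Lemma A.4, a quiet stretch multiplies it by at most $C^{(1+J)\log T}$. Multiplying these factors and summing over types proves the lemma. ∎

On the core of a $T$-chart of radius $R$, Cauchy's estimate gives $\max_t\|w_t'\|\le2\sigma/R$. The core has length $R/2$, so it contributes at most $\sigma\le T^{-2}$ to the integral. Theorem 1 follows. ∎

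## B Proof of Proposition 1

Write $v_t=w_{t+1}-w_t$, $s_t=\|v_t\|$ and $\Gamma=\gamma g(\cdot,\lambda)$.

**(a)** We may assume $0<\ell\le T$. Let $n=\min\{T,\lceil\sqrt{T/\ell}\rceil\}$. In each round, take the longest stretch, possibly empty, that has at most $n$ steps and path length at most $\eta/n$. Then take one single step, if any remain.

Each such stretch is quiet. Every round except the last advances at least $n$ steps or uses path length more than $\eta/n$. So there are at most $1+T/n+\ell n/\eta\le C(1+\sqrt{T\ell})$ rounds, each of cost at most $C\log^2T$. The same argument applies to any subinterval of time.

**(b)** Smoothness gives

$$\Gamma(w_t)-\Gamma(w_{t+1})\ge s_t^2/2.\tag{8}$$

Sum over $t$ and apply the Cauchy–Schwarz inequality.

**(c)** We adapt the argument of [22, 23] to discrete time. Restricted analytic functions are definable in an o-minimal structure. We use two standard properties of such structures [24]. A definable family of nonempty sets has a definable selection. Each member of a definable family of univariate functions is $C^1$ and monotone on the pieces of a finite partition, and the number of pieces is bounded uniformly.

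For $y\in\Gamma(\mathcal W)$, select a point $\chi_\lambda(y)$ that minimizes $\|\nabla\Gamma\|$ on $\mathcal W\cap\{\Gamma=y\}$. Call the minimum $\psi(y)$. Differentiating $\Gamma(\chi_\lambda(y))=y$ gives $1/\psi\le\|\chi_\lambda'\|$ except at finitely many points. The coordinates of $\chi_\lambda$ are bounded and have boundedly many monotone pieces. Hence $\int dy/\psi(y)$ is bounded uniformly in $\lambda$.

On the segment $[w_t,w_{t+1}]$ we have $\|\nabla\Gamma\|\le2s_t$. So $\psi\le2s_t$ on $[\Gamma(w_{t+1}),\Gamma(w_t)]$. By (8), this interval contributes at least $s_t/4$ to the integral. Thus $\ell\le4\int dy/\psi$.

**(d)** The hypothesis and (8) bound $\operatorname{dist}(g(w_t),V_\lambda)$ by a constant for $t<T$. Classify the steps by the dyadic range $(2^{-k-1},2^{-k}]$ that contains this distance, with one class for all distances at most $T^{-3}$. Since $g(w_t)$ is monotone, this divides time into $O(\log T)$ intervals. On each, $g(w_t)$ varies by $O(2^{-k})$, or by $O(T^{-3})$ in the last class. Treat the final step of each interval as a single step.

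Suppose the rest of an interval has $n\ge1$ steps and path length $\ell'$. Then $\sum s_t^2=O(2^{-k})$ and $s_t=\Omega(2^{-k\vartheta})$. Therefore $n=O(2^{k(2\vartheta-1)})$, and

$$n\ell'=O(n^{3/2}2^{-k/2})=O\big(n^{(3\vartheta-2)/(2\vartheta-1)}\big).$$

In the last class, $n\ell'=O(1)$. Apply (a) to each interval.

**(e)** Fix a small constant $\zeta'\le\gamma\zeta$. By (8), only $O(1)$ steps have $s_t>\zeta'$. The other steps form $O(1)$ runs.

Let $t$ be interior to a run $[t_0,t_1]$, and put $A=I-\nabla^2\Gamma(w_{t-1})$, so that $0\preceq A\preceq2I$. Taylor expansion gives $v_t=Av_{t-1}+O(s_{t-1}^2)$ and $v_{t+1}=A^2v_{t-1}+O(s_{t-1}^2)$. Hence

$$s_{t-1}^2-2s_t^2+s_{t+1}^2=\|(I-A^2)v_{t-1}\|^2+O(s_{t-1}^3).$$

By hypothesis, $\|(I-A^2)v_{t-1}\|\ge\|(I-A)v_{t-1}\|\ge\gamma\alpha s_{t-1}$. Also $s_t\le2s_{t-1}$. For small enough $\zeta'$, we obtain

$$s_{t-1}^2+s_{t+1}^2\ge(2+\gamma^2\alpha^2/8)\,s_t^2.$$

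Let $\rho<1$ solve $\rho+\rho^{-1}=2+\gamma^2\alpha^2/8$. The discrete maximum principle gives $s_t^2\le\zeta'^2(\rho^{t-t_0}+\rho^{t_1-t})$.

Treat $O(\log T)$ steps at each end of the run as single steps. What remains has path length at most $\eta/T$, so it is one quiet stretch. Its band number is $O(\min\{M,\log T\})$. Under the second hypothesis, the unstable eigenvalues lie in $[1+\gamma\alpha,2]$, which meets only $O(1)$ bands. ∎

## C Proof of Theorem 2

The construction uses a slow clock $\tau$ and small coordinates $x_0,\dots,x_n$. Each coordinate receives the square of the previous one in turn, so the trajectory iterates a quadratic map.

**Construction.** Put $\nu=\ell/(2T)$, $k(y)=\frac18\tanh y$ and $d=4\lceil10\sqrt{\nu^{-1}\ln T}\rceil$. Then $\nu d\to0$ and $1600\ln T\le\nu d^2=O(\ln T)$. Let $n$ be the largest even integer at most $T/d-2$, and let $t_i=(i+2)d$. Take $\gamma=1$ and

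$$g(\tau,x)=-\nu\tau+\frac12\sum_{i=0}^nk(\tau-\nu t_i)\,x_i^2-\kappa\sum_{i=1}^nx_ix_{i-1}^2,$$

with $\kappa$ chosen below. Define $b:\mathbb Z\to(0,1]$ by $b(0)=1$ and $b(s+1)=(1-k(\nu s))b(s)$. Write the iterates as

$$x_{i,t}=T^{-2}\,b(t-t_i)\,y_{i,t}.$$

Initialize $\tau_0=0$, $y_{0,0}=3\lambda-1.5$, and $y_{i,0}=-1.9$ for $i\ge1$.

**Step 1: Each coupling acts in its own time window.** Let

$$\varphi(u)=\frac{b(u-d)^2}{b(u-2d+1)},\qquad W=\sum_{|u|<d/2}\varphi(u).$$

The function $\omega=-\ln(1-k)$ is increasing, with $\omega(0)=0$, $\omega'(0)=1/8$ and $\omega'\le1/7$. We have

$$\ln\frac{\varphi(u+1)}{\varphi(u)}=\omega(\nu(u-2d+1))-2\omega(\nu(u-d)).$$

For $|u|\le10d$, this equals $-\nu u/8+o(\nu d)$. For $u\ge10d$, it is at most $-\omega(9\nu d)$. For $u\le-10d$, it is at least $|\omega(-11\nu d)|-\nu d/7$. So whenever $|u|\ge d/4$, it has the sign of $-u$ and modulus at least $\nu d/40$. It follows that

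$$\varphi(u)\le e^{-\nu d^2/160}\,W\le T^{-10}W\qquad\text{for }|u|\ge d/2.\tag{9}$$

Since $\varphi(d)\ge1$, we have $W\ge T^{10}$. Set $\kappa=T^2/W\le T^{-8}$.

**Step 2: The trajectory iterates a quadratic map.** While all $|y_{i,t}|\le2$, we have $\|x_t\|^2\le4T^{-3}$, and hence $|\tau_t-\nu t|\le T^{-2}$. The update of $x_i$ then reads

$$y_{i,t+1}=\big(1+O(T^{-2})\big)y_{i,t}+\frac{\varphi(t-id)}{W}\,y_{i-1,t}^2,$$

with no last term for $i=0$. The error factor accounts for the lag of the clock and for the term $2\kappa x_{i+1}x_i$.

By (9), $y_i$ changes by a total of $O(1/T)$ outside the window $|t-id|<d/2$. These windows are disjoint and occur in order. Let $Y_i$ be the value of $y_i$ just after its window, with $Y_0=y_{0,0}$. During window $i$,

$$y_{i,t}=-1.9+c_tY_{i-1}^2+O(1/T),$$

where $c_t$ increases from 0 to 1. If $|Y_{i-1}|\le1.95$, the right side lies in $[-1.95,1.95]$ for large $T$. By induction on time, all $|y_{i,t}|\le2$. With $q(y)=y^2-1.9$, we conclude that

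$$Y_i=q(Y_{i-1})+O(1/T).$$

**Step 3: Counting oscillations.** A *crossing* of $Y_i$ is an interval of $\lambda$ on which $Y_i$ passes from one of $\pm1.2$ to the other. We have $q(q(0))=1.71$ and $q(q(\pm1.2))<-1.68$. So each crossing of $Y_i$ contains two crossings of $Y_{i+2}$ with disjoint interiors. Since $Y_0$ has a crossing, $Y_n$ has at least $2^{n/2}$.

We have $y_{n,T}=Y_n+O(1/T)$. Also $0\le T-t_n<2d$, so $b(T-t_n)\ge T^{-O(1)}$. The variation of $x_{n,T}$ is therefore at least $T^{-O(1)}2^{n/2}$, where $n=\Theta(\sqrt{T\ell/\log T})$.

Finally we check the hypotheses. The iterates lie in the convex set $\|x\|\le1/T$, where the Hessian has norm less than 1. The path length is at most $\ell/2+o(1)$, and $g$ decreases by $\nu^2T+o(1)\le1$. The functions $k$ and $k'$ are bounded on $|\operatorname{Im}y|\le1$, and the quadratic terms of $\nabla g$ are bounded by an absolute multiple of $\|x\|^2$. The initialization is affine with slope less than one. So Assumption 1 holds with an absolute $L$. ∎

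## D Proof of Corollary 1

The curve (3) is a unit curve, because $|\sin z|^2+|\cos z|^2\le\cosh2<4$ for $|\operatorname{Im}z|\le1$.

Let $(\xi_\theta,\xi'_\theta)$ be the pair $(\xi,\xi')$ rotated by the angle $\theta/m$, so that $\lambda(\theta)=\lambda_0+\delta\xi_\theta$ and $\lambda'(\theta)=(\delta/m)\xi'_\theta$. Given $m$, the pair is uniform on a sphere, and rotation preserves $m$. Hence $(\xi_\theta,\xi'_\theta,m)$ has the same law for every $\theta$. Since $w_t'(\theta)=(\delta/m)Z_t^\top\xi'_\theta$, Theorem 1 gives, for $j\in\{0,1\}$,

$$\mathbb E\Big[m^j\max_t\|Z_t^\top\xi'\|\,\mathbf 1\{H\le\bar H\}\Big]\le\frac{C^{\bar H}}{\delta}\,\mathbb E\,m^{j+1}.\tag{10}$$

Here $Z_t$ and $H$ are evaluated at $\lambda_0+\delta\xi$.

For any fixed matrix $Z$, we have $\mathbb E\|Z^\top\xi'\|\ge\sqrt{2/\pi}\,\|Z\|$. Taking $j=0$ gives a constant $C_1$ such that, for every integer $k\ge1$,

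$$\mathbb E\big[\max_t\|Z_t\|\,\mathbf 1\{H\le k\}\big]\le C_1^k(\delta^{-1}+\sqrt N).$$

Multiply by $(2C_1)^{-k}$ and sum over $k$ to get

$$\mathbb E\big[(2C_1)^{-\lceil H\rceil}\max_t\|Z_t\|\big]\le\delta^{-1}+\sqrt N.$$

Markov's inequality and (2) complete the proof. ∎

## E Proof of Proposition 2

With $\Psi$ as in Section 4, we have $w_T=\Psi^T(\lambda)-\lambda$. This is bounded by $\pi$. Off $2\pi\mathbb Z$, it converges to the $2\pi$-periodic function that equals $\pi-\lambda$ on $(0,2\pi)$. Let $\phi$ be the standard normal density. Dominated convergence and integration by parts give

$$F_\delta'(0)=\mathbb E[\xi\,w_T(\xi)]\longrightarrow2\pi\sum_{j\in\mathbb Z}\phi(2\pi j)-1\ge\sqrt{2\pi}-1>1.$$

Put $n=T-K$. By (2), $h_{T-K}=(\Psi^K)'(\Psi^n(\lambda))-1$. The set $[2\pi/3,4\pi/3]+2\pi\mathbb Z$ is mapped into itself by $\Psi$, and $0<\Psi'\le3/4$ there. So the values of $\lambda$ with $\Psi^n(\lambda)$ in this set contribute at most $3/4$ to $\mathbb E(\Psi^K)'(\Psi^n(\lambda))$.

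The periodization of $\phi$ is at most $1/2$. The other values of $\lambda$ therefore contribute at most

$$\frac12\int_{-2\pi/3}^{2\pi/3}(\Psi^K)'(z)\,(\Psi^{-n})'(z)\,dz\le\pi\sup_{|z|\le2\pi/3}(\Psi^{-n})'(z).$$

On this interval $\Psi^{-n}\to0$ uniformly, and $(\Psi^{-1})'(0)=2/3$. So the right side tends to zero as $n\to\infty$, independently of $K$. It is at most $1/8$ for $n\ge n_0$. ∎

## F Proof of Theorem 3

**The test.** Let $I$ have midpoint $\theta_I$ and length $R$. Reject it if $R>1/(4L)$. Otherwise put $R_t=(2-t/T)R$. For $t=1,\dots,T$ in order, compute $w_t$ at $\lceil8\pi LT\rceil$ equally spaced points of the circle $|\theta-\theta_I|=R_t$. Reject as soon as one of these values is more than $1/4$ from $w_t(\theta_I)$. The test uses at most $CT^2$ forward runs.

We claim that once stage $t$ is passed, $w_t$ is holomorphic and within $1/2$ of $w_t(\theta_I)$ on the closed disc of radius $R_t$. This holds for $t=0$, because $2LR\le1/2$.

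Suppose it holds up to stage $t-1$. Then $w_t$ is holomorphic and within $L$ of its central value on the disc of radius $R_{t-1}$. In particular, the evaluations at stage $t$ are well defined. Cauchy's estimate gives $\|w_t'\|\le LT/R$ on the circle of radius $R_t$. Every point of that circle is within arc length $R/(4LT)$ of a test point. So the bound $1/2$ holds on the circle, and by the maximum principle on the disc.

Applying Cauchy's estimate once more, an accepted interval satisfies

$$|I|\,\|w_T'(\theta)\|\le1\qquad\text{for all }\theta\in I.\tag{11}$$

**Cost.** Every interval of length at most $L^{-T-1}/8$ is accepted, so the bisection has depth at most $CT$. Take the charts of Lemma A.5, which cover $[0,1]$. Suppose $I$ meets the core of a chart of radius at least $4|I|$. Then all its test points lie in that chart, and $I$ is accepted.

A rejected interval therefore meets a core of length less than $2|I|$. Each such core meets at most three dyadic intervals of length $|I|$. Summing over charts and depths gives $Q\le Q_0:=T^3C^{\bar H}$. Fewer than $2Q$ intervals are tested, which proves the bound on the cost.

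**Mean.** Given $S$ and the curve, $\hat h$ has mean $\int_0^1\mathrm d_\lambda f(\lambda(\theta))\,d\theta$. For each $\theta$, the point $\lambda(\theta)$ has law $\mathcal N(\lambda_0,\delta^2I)$. Since $\mathrm d_\lambda f$ is bounded, we may exchange derivative and expectation, and $\mathbb E\hat h=\nabla F_\delta(\lambda_0)$.

**Second moment.** Given $S$ and the curve, the second moment equals

$$Q\sum_i|I_i|\int_{I_i}\|\mathrm d_\lambda f\|^2\,d\theta.$$

Write $Z=Z_T$, so that $\|\mathrm d_\lambda f\|\le G(1+\|Z\|)$. By (11) and the invariance in Appendix D,

$$\mathbb E\|\hat h\|^2\le2G^2Q_0(1+\mathcal E),\qquad\mathcal E:=\mathbb E\Big[\|Z\|^2\min\Big\{1,\frac{m}{\delta\|Z^\top\xi'\|}\Big\}\Big].$$

Condition on $S$ and $\xi$. Let $e$ be a top left singular vector of $Z$, and put $\zeta=\langle e,\xi'\rangle$. Then $\|Z^\top\xi'\|\ge\|Z\||\zeta|$. Let $\mu$ be the value of $m$ when $\xi'$ is replaced by $\xi'-\zeta e$. The variable $\zeta$ is standard normal and independent of $(Z,\mu)$, and $\mu\le m\le2\mu(1+|\zeta|)$. Using $m/\delta\ge1$ and $\|Z\|\le L^{T+1}$, we get

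$$\mathcal E\le\frac2\delta\,\mathbb E\big[\mu\|Z\|\big]\;\mathbb E\Big[(1+|\zeta|)\min\Big\{L^{T+1},\frac1{|\zeta|}\Big\}\Big]\le\frac{CT}\delta\,\mathbb E\big[\mu\|Z\|\big].$$

Finally, (10) with $j=1$ gives

$$\mathbb E\big[\mu\|Z\|\big]=\sqrt{\pi/2}\;\mathbb E\big[\mu\|Z\||\zeta|\big]\le\sqrt{\pi/2}\;\mathbb E\big[m\|Z^\top\xi'\|\big]\le\frac{C^{\bar H}}\delta\,\mathbb E\,m^2.$$

Since $\mathbb E\,m^2\le2+16\delta^2N$, we conclude that $\mathbb E\|\hat h\|^2\le G^2T^4C^{\bar H}(\delta^{-2}+N)$. ∎
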